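\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{range}

\title[Convergence along the homotopy can follow any pattern]{Convergence along the homotopy from gradient flow to linear interpolation can follow any pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Mu\~noz Ewald joined standard gradient flow, by a homotopy that preserves equilibria, to an adapted flow whose outputs move on a straight line. We prove that convergence can vary arbitrarily along this homotopy, even for randomly initialized networks of arbitrarily large width $m$. Take two disjoint closed sets of homotopy parameters that do not accumulate at the endpoints. We construct a training set for a shallow $\tanh$ network with fixed output weights $1/m$ such that, with probability at least $1-4e^{-cm}$, the flows in the first set reach zero loss with a uniformly full rank Jacobian, while those in the second lose rank at positive loss. In particular, gradient flow can converge although linear interpolation breaks down almost immediately, and both can converge although almost every flow between them fails.
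\end{abstract}

\maketitle

\section{Introduction}

When a neural network is trained by gradient flow, its outputs on the training data follow a curve shaped by the Jacobian $D$ of the outputs with respect to the parameters. The change of metric proposed in \cite{Che23} straightens this curve. Chen and Mu\~noz Ewald \cite{CE24} related the two dynamics through the vector fields
\begin{equation}\label{homotopy}
\cV_\alpha=-\big(\alpha(D^TD)^++(1-\alpha)I\big)\nabla_\theta\cC,\qquad \alpha\in[0,1],
\end{equation}
where $\cC$ is the cost and $(\cdot)^+$ is the pseudoinverse. They proved that all $\cV_\alpha$ have the same zeros. They also proved that, for the $L^2$ cost, the adapted flow $\alpha=1$ traces the segment from the initial outputs to the labels as long as $D$ has full rank.

There are two natural ways to strengthen these results. One could try to carry convergence along the homotopy, so that success of one flow implies success of another. One could also try to derive the rank hypothesis from large width and random initialization.

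We show that neither is possible in general (Theorem \ref{main}). One can prescribe, almost without restriction, the values of $\alpha$ for which training converges and those for which it loses rank. A single training set realizes the prescription at all large widths, with failure probability exponentially small in the width.

In the construction, two collinear inputs prescribe the mean and the third moment of one weight coordinate across the neurons. These values can be met only if the distribution of that coordinate has a long left tail. Without such a tail the neurons coalesce and $D$ loses rank. The other inputs form a nearly linear system, whose transient dilates and skews the distribution. Each flow receives this signal multiplied by a factor depending on $\alpha$, and we design the signal so that this factor decides whether the tail is created.

Section \ref{sec:main} contains the theorem and its proof. In section \ref{sec:appl} we draw consequences for prescribed paths and for the tangent kernel, give an explicit example with two data points, and describe the limits of the construction. Section \ref{sec:related} discusses earlier work. An appendix contains a lemma on exponential sums.

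\section{Main results}\label{sec:main}

Let $\sigma=\tanh$, and consider the network
\begin{equation}
f_\theta(x)=\frac1m\sum_{j=1}^m\sigma(u_j\cdot x),\qquad \theta=m^{-1/2}(u_1,\dots,u_m)\in\R^{mM}.
\end{equation}
The entries of the $u_j\in\R^M$ are initialized independently and uniformly in $[-M^{-1/2},M^{-1/2}]$. Fixed output weights $\pm1/m$ would make no difference, since $\sigma$ is odd.

Given inputs $x_1,\dots,x_N\in\R^M$ and labels $\uy\in\R^N$, put
\[
\ux(\theta)=(f_\theta(x_i))_{i},\qquad r=\uy-\ux(\theta),\qquad \cC=\frac{|r|^2}{2N}.
\]
Let $D$ be the Jacobian of $\ux$. Our normalization of $\theta$ makes the tangent kernel $\Theta=DD^T$ an average over neurons,
\[
\Theta_{ik}=\frac{x_i\cdot x_k}{m}\sum_{j}\sigma'(u_j\cdot x_i)\,\sigma'(u_j\cdot x_k).
\]
The \emph{$\alpha$-flow} is $\partial_s\theta=N\cV_\alpha$, where the factor $N$ only fixes the unit of time. For $\alpha>0$ we consider it on the maximal interval $[0,s_*)$ on which it exists with $D$ of full rank $N$. Explicitly,
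\begin{align}
\partial_su_j&=\sum_i\lambda_i\,\sigma'(u_j\cdot x_i)\,x_i,\qquad \lambda=\alpha\Theta^{-1}r+(1-\alpha)r,\label{flow}\\
\partial_sr&=-\alpha r-(1-\alpha)\Theta r.\label{res}
\end{align}
For $\alpha=1$, the outputs have covered the fraction $1-e^{-s}$ of the segment to $\uy$ at time $s$.

\begin{thm}\label{main}
Let $A_+,A_-\subset[0,1]$ be disjoint closed sets whose union accumulates neither at $0$ nor at $1$, and let $\vartheta>0$. There are $M$, $N$, a training set and constants $c,C>0$ with the following property. For every width $m$, with probability at least $1-4e^{-cm}$, the Jacobian has full rank initially and the statements below hold simultaneously for all $\alpha\in A_+\cup A_-$. In each case $|u_j(s)|\le C$ throughout.
\begin{enumerate}
\item[(a)] If $\alpha\in A_+$, the flow exists for all time, $\Theta(s)\ge cI$, $|r(s)|\le Ce^{-cs}$, and $\theta(s)$ converges to a global minimum.
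\item[(b)] If $\alpha\in A_-$ and $\alpha>0$, then $s_*\le C$, and $\theta(s)$ converges as $s\to s_*$ to a point where
\[
|r|\ge c,\qquad r\notin\ran D,\qquad \nabla_\theta\cC\ne0.
\]
If $\alpha=1$, then also $1-e^{-s_*}\le\vartheta$.
\item[(c)] If $\alpha=0\in A_-$, then $|r(s)|\ge c$ for all $s$, and the smallest eigenvalue of $\Theta(s)$ tends to zero.
\end{enumerate}
\end{thm}

Any two disjoint finite sets satisfy the hypothesis. We assume $0\notin A_-$ until the last step of the proof, and write $A'=(A_+\cup A_-)\setminus\{1\}$. This is a compact subset of $[0,1)$.

\subsection{A model with two moments}

A \emph{cloud} is a function $w\in L^\infty([-1,1])$; it will record one weight of every neuron. We write $\av w$ for its mean under the uniform probability measure, $\|w\|$ for its supremum norm, and $\|w\|_2=\av{w^2}^{1/2}$. The identity function is denoted by $\omega$. We set
\[
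\mu_k=\av{w^k},\qquad \zeta=w-\mu_1,\qquad V=\av{\zeta^2},\qquad Z(\zeta)=\zeta^2-\av{\zeta^2}.
\]
Fix $b_1\ge\max\{5,4/\vartheta\}$. Let $b_3=12b_1$ if $1\in A_-$, and $b_3=0$ otherwise. The adapted vector field for the equations $\mu_1=b_1$, $\mu_3=b_3$ is
\begin{equation}
\cN(w)=b_1-\mu_1+\frac{b_3-\mu_3-3\mu_2(b_1-\mu_1)}{3\Var(w^2)}\,(w^2-\mu_2).
\end{equation}
It is the unique combination of $1$ and $w^2$ with $\av\cN=b_1-\mu_1$ and $\av{3w^2\cN}=b_3-\mu_3$.

Quadratic velocities preserve a family of M\"obius clouds. For $\ell>0$ and $|\eta|<1$, let $\varphi=\ell\omega/(1-\eta\omega)$ and $\zeta=\varphi-\av\varphi$. These clouds are atomless, so $\Var(w^2)>0$ whatever the mean. Since $\partial_\ell\varphi=\varphi/\ell$ and $\partial_\eta\varphi=\varphi^2/\ell$, the equation $\dot\zeta=AZ(\zeta)+B\zeta$ is solved by
\begin{equation}\label{mobius}
\dot\eta=A\ell,\qquad \dot\ell=(B-2A\av\varphi)\,\ell .
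\end{equation}

\begin{lemma}\label{line}
Let $\partial_sw=\cN(w)$ and $w(0)=\omega$. If $b_3=0$, the solution is global and converges uniformly to a M\"obius cloud with $(\mu_1,\mu_3)=(b_1,b_3)$. If $b_3=12b_1$, it reaches a M\"obius cloud with $\|w-\sqrt{12}\|\le 0.01$ in finite time.
\end{lemma}

\begin{proof}
We have $(\mu_1,\mu_3)=(1-e^{-s})(b_1,b_3)$. Put $\beta=b_3/b_1$ and use $t=\mu_1$ as time. Then $\mu_3=\beta t$ and
\[
\dot w=1+A(w^2-\mu_2),\qquad A=\frac{\beta/3-\mu_2}{\Var(w^2)}.
\]
We study this equation on its maximal interval, without the restriction $t<b_1$.

By \eqref{mobius}, $\partial_t\log\ell=2A(t-\av\varphi)$. Moreover $|\av\varphi|\le\sqrt V$, because $0$ is a median of $\varphi$, and $V/\ell^2\to\infty$ as $|\eta|\to1$. Hence the solution continues as long as $t$, $V$ and $\int|A|\,dt$ stay bounded. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
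V\Var(w^2)\ge(\mu_3-\mu_1\mu_2)^2=t^2(\beta-\mu_2)^2 .
\end{equation}

If $\beta=0$, then \eqref{CS} gives $|A|\le V/(t^2\mu_2)\le t^{-2}$ and $\dot V=2|A|t\mu_2\le2V/t$. So the solution continues past $t=b_1$.

Let $\beta=12$. The velocity at the value $-2$ is $1+(4-\mu_2)^2/\Var(w^2)>0$, so $\min w>-2$ at all times. Thus $\av{|w|^3}\le12t+16$, which bounds $V$. While $\mu_2\le4$, \eqref{CS} gives $0\le A\le t^{-2}$. Since $\mu_2\ge t^2$, the solution reaches $\mu_2=4$. Whenever $\mu_2=4$ we have $\dot\mu_2=2t>0$, so afterwards $\mu_2>4$ and $A<0$.

From then on, the velocity at a value $x$ is at least $1+|A|(4-x^2)$. The integral of $1+|A|$ over the maximal interval is infinite, so eventually $w\ge1$. Jensen's inequality now gives $12t\ge t^3$. Hence the interval is bounded and $\int|A|\,dt=\infty$. The logarithmic derivative of $\max w-\min w$ is $A(\max w+\min w)\le2A$, so this difference tends to zero. As $\mu_3=12\mu_1$, the cloud tends uniformly to $\sqrt{12}<b_1$.
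\end{proof}

Denote by $Z_t$ the local flow of $\dot\zeta=Z(\zeta)$ on centered clouds.

\begin{lemma}\label{skew}
There is $t_+<0$ such that $\zeta_+=Z_{t_+}\omega$ satisfies $\av{(b_1+\zeta_+)^3}=b_3$.
\end{lemma}

\begin{proof}
By \eqref{mobius}, $d\log\ell/d\eta=-2\av{\omega/(1-\eta\omega)}$, which is integrable on $(-1,0]$. So in backward time $\eta$ decreases to $-1$, while $\ell$ stays between two positive constants. As $p=1+\eta\to0$, the quantities $|\av\varphi|$, $\av{\varphi^2}$ and $-\av{\varphi^3}$ are of order $\log(1/p)$, $p^{-1}$ and $p^{-2}$. Thus $\av{(b_1+\zeta)^3}\to-\infty$. Its initial value is $b_1^3+b_1>b_3$.
\end{proof}

Fix a compact interval $\mathcal I$, with $[t_+,0]$ in its interior, on which $Z_t\omega$ is defined. Let $\cK$ be the compact set consisting of the clouds
\[
\mu+e^dZ_t\omega,\qquad |\mu|\le8b_1,\quad 0\le d\le1,\quad t\in\mathcal I,
\]
and of the trajectory in Lemma \ref{line}, up to and including the final cloud described there. Choose $L\ge b_1+3$ so large that
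\begin{equation}\label{regular}
\|w\|<L\quad\text{and}\quad\Var(w^2)>1/L
\end{equation}
for all $w$ within distance $1/L$ of $\cK$. From now on, $c_0$ and $C_0$ denote positive constants that depend only on $A_\pm$, $b_1$, $\mathcal I$ and $L$. Their values may change from line to line.

\subsection{A signal that distinguishes the flows}

For $\tau_0>0$ and $\alpha<1$, let $\kappa_\alpha=\exp(-\alpha\tau_0/(1-\alpha))$.

\begin{lemma}\label{pulse}
For every sufficiently small $\tau_0>0$ there is a $C^1$ curve $\gamma:\R\to\R^2$, vanishing outside $[0,1]$, with the following property. Let $\alpha\in A'$, and let $\zeta_0$ be a centered cloud with $\|\zeta_0-\omega\|\le c_0$. Then the solution of
\begin{equation}\label{control}
\dot\zeta=\kappa_\alpha\big(\dot\gamma_1Z(\zeta)+\dot\gamma_2\zeta\big),\qquad\zeta(0)=\zeta_0,
\end{equation}
stays in $\{e^dZ_t\zeta_0:0\le d\le1,\ t\in\mathcal I\}$. At time $1$ it is within $C_0(\tau_0+\|\zeta_0-\omega\|)$ of $\zeta_+$ if $\alpha\in A_+$, and of $\omega$ if $\alpha\in A_-$.
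\end{lemma}

\begin{proof}
Since $Z$ is homogeneous of degree two, $e^{-d}Z_t(e^d\zeta)=Z_{te^d}\zeta$. Therefore the rectangle
\[
(0,0)\to(0,d)\to(p,d)\to(p,0)\to(0,0),
\]
used as the control in \eqref{control} with factor $\kappa$, acts as $Z_t$ with $t=p\kappa(e^{\kappa d}-1)$.

The functions $\kappa(e^{\kappa d}-1)$, $0\le d\le1$, span a dense space of continuous functions on any compact subset of $(0,1]$. Indeed, differentiating at $d=0$ shows that a measure annihilating them annihilates $\kappa^j$ for all $j\ge2$, and so is zero. The map $\alpha\mapsto\kappa_\alpha$ is injective. Hence some finite sum
\[
t(\kappa)=\sum_kp_k\,\kappa(e^{\kappa d_k}-1),\qquad 0\le d_k\le1,
\]
has $t(\kappa_\alpha)$ within $\tau_0$ of $t_+$ on $A_+\cap A'$, and within $\tau_0$ of $0$ on $A_-\cap A'$.

Traverse the rectangles with sides $(p_k/\nu,d_k)$ in turn, repeat this $\nu$ times, and parametrize with zero speed at the corners. The total effect is $Z_{t(\kappa)}$. The accumulated time in $Z_t$ stays within a constant times $1/\nu$ of the segment from $0$ to $t(\kappa)$, hence in $\mathcal I$ for large $\nu$. Finally, $(t,\zeta_0)\mapsto Z_t\zeta_0$ is Lipschitz for $t\in\mathcal I$ and $\zeta_0$ near $\omega$.
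\end{proof}

We now encode $\gamma$ in a linear system. In $\R^4$, let
\[
a=(1,2,1,1),\qquad n=(2,-1,0,0),\qquad H_0=\{a,n\}^\perp,\qquad Y^0=b_1(1,2,0,-5)\in H_0 .
\]
The map $P:H_0\to\R^2$ given by
\begin{equation}\label{P}
Pk=-\Big(\sum_ia_i^3k_i,\ 2\sum_ia_i^2Y^0_ik_i\Big)=-\big(12k_1,\ 2b_1(17k_1-5k_4)\big)
\end{equation}
is an isomorphism. For $0<\delta<\tau_0$ and $\Gamma\ge1$, set
\[
U^*(\tau)=\delta^{-1}\dot\gamma\big((\tau-\tau_0)/\delta\big),\qquad g^*(\tau)=\Gamma^{-1}P^{-1}U^*(\tau)+(1-\Gamma\tau/\delta)_+Y^0 .
\]
By Lemma \ref{exp}, there are a space $H=H_0\oplus\R^{N-4}\subset\R^N$, a symmetric operator $G\ge I$ on $H$, and $Y\in H$, such that
\[
g(\tau):=\pi e^{-\tau G}Y\quad\text{satisfies}\quad g(0)=Y^0,\quad |g(\tau)-g^*(\tau)|\le\delta\Gamma^{-1}e^{-\tau}.
\]
Here $\pi$ is the projection onto the first four coordinates. Define
\[
U=\Gamma Pg,\qquad h(\tau)=\int_\tau^\infty g=\pi G^{-1}e^{-\tau G}Y .
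\]
Given $\gamma$ and $\delta$, we take $\Gamma$ so large that
\begin{equation}\label{g1}
|g|\le6b_1,\qquad\int_0^\infty\big(|U-U^*|+\Gamma|g|^2\big)\,d\tau\le C_0\delta .
\end{equation}
Since $\int U^*=0$, we also have
\begin{equation}\label{g2}
\Gamma|h(\tau)|\le C_0\big(\delta+|\gamma((\tau-\tau_0)/\delta)|\big),\qquad
\Gamma|g(\tau)|\le\delta e^{-\tau}\ \text{ for }\tau\ge\tau_0+\delta .
\end{equation}

\subsection{The training set}

The last parameter is a small $\eps>0$, chosen so that $M=\Gamma\eps^{-4}$ is an integer and $M\ge N$. Constants in $O(\cdot)$ may depend on everything chosen before $\eps$. They do not depend on $\eps$, $m$, $\alpha$, the time or the initial weights. In particular, a term $O(\eps^{1/2})$ may be assumed smaller than $\delta$.

Extend $a$ and $n$ by zeros, so that $H=\{a,n\}^\perp$ in $\R^N$. Define $J:H\to\R^N$ by $Jq=q-q_1a$. The first two entries of $Jq$ vanish, its projection onto $H$ is $q$, and $J^Tq=q$ for $q\in H$.

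For $u\in\R^M$, let $(w,\xi)\in\R\times\R^{N-2}$ be the first $N-1$ coordinates of $\sqrt M\,u$. Identify $\R^{N-2}$ isometrically with $H$, and put
\[
q=\eps\,\Gamma^{-1/2}G^{1/2}\xi\in H,\qquad z=wa+Jq\in\R^N .
\]
The inputs and labels are defined by
\begin{equation}\label{data}
u\cdot x_i=\eps z_i\ \text{ for all }u,\qquad \uy=\eps Y-2\eps^3b_3\,e_2 .
\end{equation}
Thus $z_1=w$, $z_2=2w$, the inputs $x_1,x_3,\dots,x_N$ are linearly independent, and
\begin{equation}\label{gram}
x_i\cdot x_k=\Gamma\eps^{-2}a_ia_k+(JGJ^T)_{ik}.
\end{equation}

Order the neurons by their initial value of $w$, and assign to them $m$ consecutive intervals of equal length in $[-1,1]$. Then $w$, $q$ and $z$ become step functions, and $\av\cdot$ is the average over neurons. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} says that the empirical distribution function of $m$ independent samples is uniformly within $t$ of the true one, except with probability at most $2e^{-2mt^2}$. Hence
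\begin{equation}\label{event}
\|w(0)-\omega\|\le\eps
\end{equation}
with probability at least $1-2e^{-m\eps^2/2}$. We work on this event, and the rest of the argument is deterministic.

Let $R=r/\eps$. On bounded sets of $w$, the functions
\[
\psi_1(w)=\frac{\sigma(\eps w)}\eps,\qquad\psi_3(w)=\frac{2\sigma(\eps w)-\sigma(2\eps w)}{2\eps^3}
\]
differ from $w$ and $w^3$ by $O(\eps^2)$ in $C^2$. The first two residuals are equivalent to
\begin{equation}\label{rho}
R_1=b_1-\av{\psi_1(w)},\qquad \rho:=\frac{n\cdot R}{2\eps^2}=b_3-\av{\psi_3(w)} .
\end{equation}
Since $\sigma'>0$, the equation $D^T\lambda=0$ forces $\lambda_3=\dots=\lambda_N=0$. So $D$ has full rank exactly when the clouds $\psi_1'(w)$ and $\psi_3'(w)$ are linearly independent. For small $\eps$, this holds under \eqref{regular}.

A multiplier $\lambda=\eps\Lambda$ in \eqref{flow} produces the velocities
\begin{equation}\label{vel}
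\dot w=\Gamma\eps^{-2}\sum_ia_i\Lambda_i\sigma'(\eps z_i),\qquad \dot q=GJ^T\big(\Lambda_i\sigma'(\eps z_i)\big)_i .
\end{equation}
Let $v$ and $\tilde v$ be the values of $\dot w$ for $\Lambda=\Theta^{-1}R$ and $\Lambda=R$. Then $\partial_sw=\alpha v+(1-\alpha)\tilde v$. Put
\[
\tau=(1-\alpha)s,\qquad R^0(s)=e^{-\alpha s}e^{-\tau G}Y .
\]
We call the flow \emph{admissible} as long as $D$ has full rank, $\|w\|\le L$, and $\int_0^s(1+\|v\|_2)\le1/\eps$.

\begin{lemma}\label{reduce}
While the flow is admissible, the following hold.
\begin{enumerate}
\item[(i)] $R=R^0+O(\eps)$, $\mu_1=b_1-R^0_1+O(\eps)$ and $\|q-Y+R^0\|=O(\eps)$. The component of $R$ orthogonal to $n$ is $O(e^{-s/2}+\eps^4)$.
\item[(ii)] $\av{\psi_1'v}=R_1$ and $\av{\psi_3'v}=\rho$. Moreover, $v$ is a linear combination of $\psi_1'(w)$ and $\psi_3'(w)$ plus a cloud $f$ with
\[
\|f\|\le C_0\Gamma e^{-\alpha s}|h(\tau)|+O(\eps)(1+\|v\|_2).
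\]
\item[(iii)] $\big\|\tilde v-\av{\tilde v}-e^{-\alpha s}\big(U_1(\tau)Z(\zeta)+U_2(\tau)\zeta\big)\big\|\le C_0\Gamma|g(\tau)|^2+O(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\|q-Y+R^0\|\le1$. This holds initially, and the bound proved in (i) shows that it persists. Then $z=O(1)$, and $|z_i|\le C_0$ for $i\le4$ by \eqref{g1}. Also
\[
\sigma'(\eps z_i)=1-\eps^2z_i^2+O(\eps^4),\qquad R=Y-\av z+O(\eps^2).
\]
In particular $R(0)=Y+O(\eps)$. By \eqref{res}, $|R|$ does not increase.

By \eqref{gram},
\[
\Theta=\Gamma\eps^{-2}aa^T+ap^T+pa^T+JGJ^T+O(\eps^2),\qquad p_i=-\Gamma a_i\av{z_i^2}.
\]
Let $\chi=a\cdot R$, and let $R_H$ be the projection of $R$ onto $H$. Since $J^Tn=0$, equation \eqref{res} gives
\begin{align*}
\partial_s\chi&=-\big(\alpha+(1-\alpha)\Gamma|a|^2\eps^{-2}\big)\chi+(1-\alpha)\,O(|R|),\\
\partial_sR_H&=-\big(\alpha+(1-\alpha)G\big)R_H+O(|\chi|+\eps^2|R|).
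\end{align*}
Both damping rates are at least $1$, and $n\cdot R=O(\eps^2)$ by \eqref{rho}. Variation of constants gives $\chi=O(\eps e^{-s}+\eps^2)$, and then $R-R^0=O(\eps e^{-s/2}+\eps^2)$. Inserting $|R|=O(e^{-s/2}+\eps^2)$ into the two equations once more, we find that $\chi$ and $R_H$ are $O(e^{-s/2}+\eps^4)$. The formula for $\mu_1$ follows from \eqref{rho}.

Next let $\Lambda=\Theta^{-1}R$. It moves the outputs with velocity $r$, which means
\begin{equation}\label{newton}
\big\langle\sigma'(\eps z_i)\,(va+J\dot q)_i\big\rangle=R_i\qquad(1\le i\le N).
\end{equation}
The cases $i=1,2$ give the two identities in (ii). Write $\Lambda=\Lambda'+\Lambda''$, with $\Lambda'\in H$ and $\Lambda''$ supported on the first two coordinates. By \eqref{vel}, $\dot q=G\Lambda'+O(\eps^2|\Lambda'|)$. Projecting \eqref{newton} onto $H$ yields
\[
G\Lambda'=R_H+O(\eps^2)(|\Lambda'|+\|v\|_2),\qquad\text{so}\qquad\Lambda'=G^{-1}R^0+O(\eps)(1+\|v\|_2).
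\]
The vector $\Lambda''$ contributes to $v$ a combination of $\psi_1'$ and $\psi_3'$. As $a\cdot\Lambda'=0$, the vector $\Lambda'$ contributes
\[
f=\Gamma\eps^{-2}\sum_{i\le4}a_i\Lambda_i'\big(\sigma'(\eps z_i)-1\big).
\]
Thus $\|f\|\le C_0\Gamma|\pi\Lambda'|$, which proves (ii).

It follows that $\partial_sq$ varies between neurons by $O(\eps^2)(1+\|v\|_2)$. Since $q(0)=O(\eps)$, admissibility gives $\|q-\av q\|=O(\eps)$. Together with $\av q=Y-R_H+O(\eps^2)$, this completes (i).

Finally, $z_i=a_i\zeta+Y_i-R^0_i+O(\eps)$, and so
\begin{align*}
\tilde v-\av{\tilde v}&=-\Gamma\sum_ia_iR_i\big(z_i^2-\av{z_i^2}\big)+O(\eps^2)\\
&=-\Gamma\Big(\sum_ia_i^3R^0_i\Big)Z(\zeta)-2\Gamma\Big(\sum_ia_i^2R^0_i(Y_i-R^0_i)\Big)\zeta+O(\eps).
\end{align*}
Now (iii) follows from \eqref{P} and $\pi R^0=e^{-\alpha s}g(\tau)$.
\end{proof}

Call the flow \emph{regular} as long as it is admissible and satisfies \eqref{regular}. The Gram matrix of $\psi_1'(w),\psi_3'(w)$ then has inverse bounded by $C_0$, so (ii) gives
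\begin{equation}\label{vN}
\|v-\cN(w)\|\le C_0\Gamma e^{-\alpha s}|h(\tau)|+O(\eps).
\end{equation}
In particular $v=O(1)$. Up to time $\eps^{-1/2}$, regularity can therefore fail only through \eqref{regular}. Combining \eqref{vN} with (iii), a regular flow satisfies
\begin{equation}\label{reduced}
\begin{aligned}
\partial_s\zeta&=\alpha\big(\cN(w)-\av{\cN(w)}\big)+(1-\alpha)e^{-\alpha s}\big(U_1Z(\zeta)+U_2\zeta\big)+E,\\
\|E\|&\le C_0\Gamma\big(\alpha e^{-\alpha s}|h(\tau)|+(1-\alpha)|g(\tau)|^2\big)+O(\eps).
\end{aligned}
\end{equation}

\subsection{Convergence and rank loss}

Call a time \emph{quiet} if $\alpha=1$ or $\tau\ge\tau_0+\delta$. By \eqref{g2}, at quiet times
\begin{equation}\label{quiet}
\Gamma|h(\tau)|\le C_0\delta,\qquad(1-\alpha)\Gamma|g(\tau)|\le(1-\alpha)\delta e^{-\tau}.
\end{equation}
In the next two lemmas, $s_1=O(1)$ is a quiet time up to which the flow is regular.

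\begin{lemma}\label{success}
There is a constant $\delta_1$ of type $c_0$ such that the following holds for $\delta\le\delta_1$ and small $\eps$. Let $w_*\in\cK$ have $(\mu_1,\mu_3)=(b_1,b_3)$. Suppose that
\[
\|b_1+\zeta(s_1)-w_*\|\le\delta_1,\qquad|R^0_1(s)|\le\delta_1e^{-\alpha(s-s_1)}\quad(s\ge s_1).
\]
Then conclusion \textup{(a)} of Theorem \ref{main} holds.
\end{lemma}

\begin{proof}
We first follow the flow until $s_2=\eps^{-1/2}$. Put $\hat w=b_1+\zeta$ and $\hat\rho=b_3-\av{\hat w^3}$. Near $w_*$ the field $\cN$ is $C_0$-Lipschitz, $\av{\cN(\hat w)}=0$, and $\|\cN(\hat w)\|\le C_0|\hat\rho|$. By \eqref{reduced}, \eqref{quiet} and Lemma \ref{reduce}(i),
\[
\partial_s\hat w=\alpha\cN(\hat w)+\hat E,\qquad\|\hat E\|\le C_0\delta_1\big(\alpha e^{-\alpha(s-s_1)}+(1-\alpha)e^{-\tau}\big)+O(\eps).
\]
The integral of $\|\hat E\|$ over $[s_1,s_2]$ is at most $C_0\delta_1$. Since $\partial_s\hat\rho=-\alpha\hat\rho-3\av{\hat w^2\hat E}$, we obtain
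\[
\sup|\hat\rho|+\alpha\int|\hat\rho|\,ds\le C_0\delta_1,\qquad\text{hence}\qquad\|w-w_*\|\le C_0\delta_1 .
\]
For small $\delta_1$ the flow thus remains regular until $s_2$. By \eqref{rho} and Lemma \ref{reduce}(i),
\begin{equation}\label{small}
|r(s_2)|\le C_0\delta_1\eps^3 .
\end{equation}

For later times, consider the $N$ functions
\[
\psi_1(w),\qquad\psi_3(w),\qquad\eps^{-2}\Gamma^{1/2}G^{-1/2}\,\Pi_H\big(\sigma(\eps z_i)\big)_i ,
\]
where $\Pi_H$ is the projection onto $H$. Their averages are the image of $\ux$ under an invertible matrix of norm at most $2\eps^{-3}$. While \eqref{regular} holds and $q=O(1)$, their derivative with respect to $(w,\xi)$ is
\[
\begin{pmatrix}1&0\\3w^2&0\\0&I\end{pmatrix}+O(\eps).
\]
This matrix has norm at most $C_0$, and the averaged Gram matrix of its rows is at least $c_0I$. Consequently the smallest singular value of $D$ is at least $\varsigma=c_0\sqrt M\eps^3$. Also, every velocity $\dot\theta\in\ran D^T$ satisfies $\max_j|\dot u_j|\le C_0|\dot\theta|$.

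From \eqref{flow} and \eqref{res},
\[
|\partial_s\theta|\le\frac{\alpha|r|}\varsigma+(1-\alpha)|D^Tr|\le\frac1\varsigma\Big(\alpha|r|+(1-\alpha)\frac{|D^Tr|^2}{|r|}\Big)=-\frac{\partial_s|r|}\varsigma .
\]
By \eqref{small}, the coordinates $(w,\xi)$ of each neuron travel a distance at most $C_0\delta_1$ after time $s_2$. For small $\delta_1$, the conditions \eqref{regular} and $q=O(1)$ therefore persist forever. So $\Theta\ge\varsigma^2I$ at all times, $r$ decays exponentially, and $\theta$ converges.
\end{proof}

\begin{lemma}\label{stall}
Let $\alpha\in A_-$, $\alpha>0$, let $\delta\le c_0$, and let $\eps$ be small. Suppose that for some $d_0\le1.1$,
\[
\|\zeta(s_1)\|\le d_0,\qquad 3.1+d_0\le b_1-R^0_1(s)\le b_1+\delta\quad(s\ge s_1).
\]
Then conclusion \textup{(b)} of Theorem \ref{main} holds.
\end{lemma}

\begin{proof}
Note that $\alpha\ge c_0$. We follow the flow while it is admissible and $\|\zeta\|\le d_0+0.05$. Then $3\le w\le b_1+2$. On this interval, $k=\psi_3'/\psi_1'$ has derivative between $c_0$ and $C_0$. In particular, $D$ has full rank exactly when $V>0$. Set
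\[
\bar k=\frac{\av{\psi_1'^2k}}{\av{\psi_1'^2}},\qquad\phi=\psi_1'\,(k-\bar k),\qquad\Delta=\bar kR_1-\rho .
\]
The cloud $\phi$ is orthogonal to $\psi_1'=1+O(\eps^2)$. Hence
\begin{equation}\label{phi}
c_0V\le\|\phi\|_2^2\le C_0V,\qquad\av{\zeta\phi}\ge c_0V,\qquad\av\phi=O(\eps^2\sqrt V).
\end{equation}
By \eqref{rho}, $\Delta=3\mu_2(b_1-\mu_1)+\mu_3-b_3+O(\eps^2)$. We have $\mu_2\ge\mu_1^2$, $\mu_3\ge\mu_1^3$ and $3\le\mu_1\le b_1+2\delta$. Since $3b_1\mu^2-2\mu^3$ increases on $[0,b_1]$,
\begin{equation}\label{Delta}
C_0\ge\Delta\ge27b_1-54-12b_1-C_0\delta\ge20 .
\end{equation}

By Lemma \ref{reduce}(ii), $\av{\phi v}=-\Delta$, and
\[
v=\frac{R_1-\av{\psi_1'f}}{\|\psi_1'\|_2^2}\,\psi_1'-\frac{\Delta+\av{\phi f}}{\|\phi\|_2^2}\,\phi+f,\qquad\|f\|\le C_0\delta(1+\|v\|_2).
\]
For small $\delta$ this gives $\|v\|_2\le C_0V^{-1/2}$, then $\|f\|\le C_0\delta V^{-1/2}$, and then $|\av{\phi f}|\le C_0\delta$. Subtract the mean, and use \eqref{phi}, \eqref{quiet} and Lemma \ref{reduce}(iii). We obtain
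\begin{equation}\label{contract}
\partial_s\zeta=-\frac{B}{V}\,\phi+E',\qquad B\ge c_0,\quad\|E'\|\le C_0\delta V^{-1/2},
\end{equation}
with a scalar $B=B(s)$. Therefore $\partial_sV=2\av{\zeta\,\partial_s\zeta}\le-c_0$ for small $\delta$. The period under consideration thus has length at most $C_0$, and $\int V^{-1/2}\,ds\le C_0$ over it.

We have $\phi\ge0$ where $\zeta$ is largest and $\phi\le0$ where it is smallest. By \eqref{contract}, $\|\zeta\|$ grows by at most $C_0\delta<0.05$. Also $\int\|v\|_2\,ds\le C_0$. So the period can end only because $V$ tends to zero, and this happens at a time $s_*\le s_1+C_0$. The velocities of $w$ and $q$ are integrable in $\|\cdot\|_2$, so $\theta$ has a limit.

At the limit $w$ is constant. For every vector in $\ran D$, the quantities formed as in \eqref{rho} then satisfy $\rho=\bar kR_1$. So $r\notin\ran D$ by \eqref{Delta}. Next, $R=R^0(s_*)+O(\eps)$, where $R^0(s_*)\in H$ has norm bounded below independently of $\eps$. A vector in $H$ is determined by its last $N-2$ entries. Hence $|r|\ge c$ and $(r_3,\dots,r_N)\ne0$, which gives $D^Tr\ne0$.

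Finally let $\alpha=1$, and put $t=1-e^{-s_*}$. Since $r(s)=e^{-s}r(0)$, the constant value $w\ge3$ satisfies $w=tb_1+O(\eps)$ and $w^3=12tb_1+O(\eps)$. Thus $tb_1=\sqrt{12}+O(\eps)\le4$, and $t\le\vartheta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We choose the parameters in the order $L$, $\delta_1$, $\tau_0$, $\gamma$, $\delta$, $\Gamma$, $(G,Y)$, $\eps$. Let $C_1$ denote constants that may depend on those chosen before $\delta$.

\smallskip
\emph{The case $\alpha=1$.} All times are quiet. By \eqref{vN}, a regular flow satisfies $\|\partial_sw-\cN(w)\|\le C_0\delta$. By \eqref{event} and Gr\"onwall's inequality, it stays within $C_1\delta$ of the trajectory in Lemma \ref{line} on any fixed time interval on which that trajectory lies in $\cK$. Moreover, $R^0_1=b_1e^{-s}$. If $1\in A_+$, Lemma \ref{success} applies at a sufficiently large fixed time. If $1\in A_-$, Lemma \ref{stall} applies with $d_0=0.1$.

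\smallskip
\emph{The case $\alpha\in A'$.} Here $1-\alpha\ge c_0$, and we use $\tau$ as time. By \eqref{g1} and Lemma \ref{reduce}(i), $|\mu_1|\le8b_1$. On $[0,\tau_0]$ we have $U^*=0$, so \eqref{reduced}, \eqref{g1} and \eqref{g2} give $\|\zeta-\omega\|\le C_0\tau_0$.

On $[\tau_0,\tau_0+\delta]$ we have $|e^{-\alpha s}-\kappa_\alpha|\le C_0\delta$ and $\int|U^*|\le C_1$. Hence \eqref{reduced} becomes
\[
\partial_\tau\zeta=\kappa_\alpha\big(U_1^*Z(\zeta)+U_2^*\zeta\big)+E'',\qquad\int_{\tau_0}^{\tau_0+\delta}\|E''\|\,d\tau\le C_1\delta .
\]
Without $E''$, this is \eqref{control} after a change of time. By Gr\"onwall's inequality, $\zeta$ stays within $C_1\delta$ of the solution in Lemma \ref{pulse} that starts from $\zeta_0=\zeta|_{\tau=\tau_0}$. For small $\tau_0$, and then small $\delta$, the flow remains within $1/L$ of $\cK$ and so is regular.

At the quiet time $\tau=\tau_0+\delta$, the cloud $\zeta$ is within $C_0\tau_0+C_1\delta$ of $\zeta_+$ if $\alpha\in A_+$, and of $\omega$ if $\alpha\in A_-$. Afterwards $|R^0_1|\le\delta e^{-\alpha s}$ by \eqref{g2}. In the first case Lemma \ref{success} applies with $w_*=b_1+\zeta_+$. In the second, Lemma \ref{stall} applies with $d_0=1.1$. This proves the theorem when $0\notin A_-$.

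\smallskip
\emph{The case $0\in A_-$.} Carry out the construction for $A_+\cup\{0\}$ and $A_-\setminus\{0\}$. Add two inputs $\eps'\sqrt M\,e_N$ and $2\eps'\sqrt M\,e_N$, with labels $5\eps'$ and $10\eps'$. They are orthogonal to the old inputs, so every $\alpha$-flow splits into two independent blocks. It remains to show that, for small $\eps'$, the new block satisfies (c) for $\alpha=0$ and (a) for all positive $\alpha\in A_+\cup A_-$.

Let $w$ now be the $N$th coordinate of $\sqrt M\,u$. Use the notation \eqref{rho} for the new block, with $\eps'$ in place of $\eps$ and $(b_1,b_3)=(5,0)$. The dimension $M$ stays fixed as $\eps'\to0$. Outside an event of probability $2e^{-m\eps'^2/2}$, we have $\|w(0)-\omega\|\le\eps'$. The flow is
\begin{equation}\label{block}
\partial_sw=\alpha v+(1-\alpha)M\eps'^2\big(R_1\sigma'(\eps'w)+2R_2\sigma'(2\eps'w)\big),\qquad R_2=2R_1-2\eps'^2\rho .
\end{equation}
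Here $v$ is the combination of $\psi_1'$ and $\psi_3'$ with $\av{\psi_1'v}=R_1$ and $\av{\psi_3'v}=\rho$.

Suppose $\alpha\ge c_0$. Near the trajectory of Lemma \ref{line}, equation \eqref{block} reads $\partial_sw=\alpha\cN(w)+O(\eps'^2)$. So $w$ comes as close as we wish to the limit cloud of that lemma. Near that cloud, $X=(R_1,\rho)$ satisfies
\[
\partial_sX=-\alpha X+O(\eps'^2|X|),\qquad\|\partial_sw\|=O(|X|).
\]
Hence $w$ stays near it and converges exponentially, which proves (a).

Suppose $\alpha=0$. In the time $M\eps'^2s$, equation \eqref{block} reads $\dot w=5(5-\mu_1)+O(\eps'^2)$. So at some time $\|w-\omega-4.9\|\le0.01$, $R_2>0$ and $|R|\le1/4$. The last bound persists. Put $F(w)=\int_0^w\cosh^2(\eps'x)\,dx$. Then
\[
\frac{d}{dt}F(w)=R_1+2R_2\,\frac{\sigma'(2\eps'w)}{\sigma'(\eps'w)},
\]
and the quotient decreases in $w>0$. While $w>0$ and $R_2\ge0$, the oscillation of $F(w)$ therefore does not increase, and that of $w$ stays below $2.1$. Together with $|R_1|\le1/4$, this keeps $w$ in $[2,8]$. Hence $\rho=-\av{\psi_3}\le-7$.

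If $R_2$ reached $0$, we would have $R_1=\eps'^2\rho<0$ and $\partial_sR_2=-\Theta_{21}R_1>0$, which is impossible. So these bounds hold forever, and $|r|\ge c$. Along a bounded gradient trajectory $D^Tr\to0$. Thus the smallest eigenvalue of $\Theta$, which is at most $|D^Tr|^2/|r|^2$, tends to zero. \qed

\section{Applications}\label{sec:appl}

\subsection{Prescribed paths in output space}

In \cite[\S3.1]{CE24} it is proposed to train by lifting a chosen output path, for instance the segment to the labels. This requires the velocity of the path to lie in $\ran D$.

Take $A_+=\{0\}$ and $A_-=\{1\}$. At every large width, the output path of gradient flow can be lifted with uniformly full rank. The segment with the same endpoints violates the range condition after at most the fraction $\vartheta$ of its length. The adapted flow stops at a point that is not an equilibrium of any $\cV_\alpha$, so the homotopy theorem gives no information about it.

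The obstruction to the segment does not need small labels, as the following example shows.

\begin{prop}
Let $M=1$, $(x_1,x_2)=(1,2)$ and $\uy=(0.25,0.49)$. These labels are attainable for all large $m$. Yet for every $m\ge2$ and every full rank initialization with all $|u_j|\le0.02$, the adapted flow has $s_*<\infty$.
\end{prop}

\begin{proof}
Put $t_j=\sigma(u_j)$ and $T(t)=2t/(1+t^2)$. Then $\ux=(\av t,\av{T(t)})$ and
\[
\partial_su_j=\sigma'(u_j)\big(\lambda_1+\lambda_2T'(t_j)\big).
\]
The vector $r(0)$ has positive entries and slope in $[1.95,1.97]$. This slope equals $T'(-t_*)$ for some $t_*\in(0.02,0.1)$. Since $r$ keeps its direction, the velocity of a neuron at $t_j=-t_*$ is a positive multiple of $r^T\Theta^{-1}r>0$. Hence all $t_j$ stay above $-0.1$.

The tangent to the graph of $T$ at $1/4$ lies on or above the graph for $t\ge-8/15$. So $\ux$ stays on or below this tangent. But $\uy$ lies strictly above it, because $T(1/4)=8/17<0.49$. Therefore $s_*<\infty$.

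Finally, $\uy$ is interior to the triangle whose vertices are the points of the graph over $-0.99$, $0.25$ and $0.4$. Distribute the neurons among these three values in approximately the right proportions. As $T'(0.25)\ne T'(0.4)$, the rounding error can be corrected by moving the last two groups.
\end{proof}

\subsection{Tangent kernel}

By \eqref{res}, the homotopy replaces $\Theta$ with the better conditioned kernel $\alpha I+(1-\alpha)\Theta$; compare \cite[\S3.3]{CE24}. Its effect on convergence is not monotone in $\alpha$.

With $A_+=\{0,1\}$ and $A_-=[\vartheta,1-\vartheta]$, both ends of the homotopy converge, while all flows in between, apart from a set of $\alpha$ of measure $2\vartheta$, lose rank in finite time. Exchanging the two sets, both ends fail while those intermediate flows converge. With interlaced finite sets, success and failure alternate any prescribed number of times.

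\subsection{Scope of the construction}

Theorem \ref{main} is a worst-case statement. Its training set has widely separated scales, and we have not estimated $N$, $M$ or $c$. The inputs satisfy only one linear relation, or two if $0\in A_-$. At least one is needed for (b), since independent inputs give full rank everywhere. We make no claim about continuing the flow past $s_*$.

The proof uses bounded initial weights and does not cover Gaussian ones. It also keeps the output weights fixed. If a linear output layer is trained, then $\ux(\theta)\in\ran D$ for every $\theta$. If in addition the initial outputs vanish, the segment satisfies the range condition at all positive times, so (b) cannot occur for $\alpha=1$. We do not know which patterns are possible in that setting.

\section{Some related work}\label{sec:related}

\subsection*{Gauss--Newton dynamics}
For the $L^2$ cost, the adapted flow is the continuous Gauss--Newton method. It is classical that Newton-type methods can be attracted to singular points that are not stationary \cite{Pow70,BMN04}. Those examples are low-dimensional maps with chosen starting points.

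For wide networks near the kernel regime, convergence is proved in \cite{ZMG19,Cay24}; the scaling $1/m$ used here lies outside that regime. The closest work on wide networks outside it is \cite{AMW23}. There, finite-time blow-up of the Gauss--Newton flow is related to degeneration of the kernel, and is excluded when the output layer starts near its optimum. The rank of $D$ in overparametrized networks is also studied in \cite{CM25}. The lower bounds of \cite{YG26} concern the number of iterations, and hold even when the Jacobian is uniformly nondegenerate.

We are not aware of an earlier example in which the adapted flow loses rank with high probability at all large widths while gradient flow converges. Nor do we know of earlier results on how convergence depends on $\alpha$ in \eqref{homotopy}.

\subsection*{Failure at large width}
Critical points with coinciding neurons are studied in \cite{FA00}, and suboptimal local minima of arbitrarily wide smooth networks are constructed in \cite{DLS22}. For ReLU networks, gradient methods can fail at arbitrarily large width \cite{HS22,BF24}. Part (c) of Theorem \ref{main}, taken alone, is a result of the same kind. The new point is that one training set controls the outcomes of all the flows at once.

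\subsection*{Composite pulses}
Lemma \ref{pulse} uses the idea behind ensemble control \cite{LK09}. Systems that receive the same control with different gains can be steered independently, by combining commutators with polynomial approximation in the gain. The reduction of identical Riccati equations to a M\"obius action is also standard; see \cite{MMS09}. Here the control is generated by the training data, and the homotopy parameter supplies the gain.

\appendix
\section{Exponential sums}

\begin{lemma}\label{exp}
Let $H_0$ be a Euclidean space, let $g^*:[0,\infty)\to H_0$ be continuous with compact support, and let $\delta'>0$. There are a Euclidean space $H\supset H_0$, a symmetric operator $G\ge I$ on $H$, and $Y\in H$, such that $g(\tau)=\pi e^{-\tau G}Y$ satisfies $g(0)=g^*(0)$ and $|g(\tau)-g^*(\tau)|\le\delta'e^{-\tau}$. Here $\pi$ is the orthogonal projection onto $H_0$.
\end{lemma}

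\begin{proof}
The function $x\mapsto g^*(-\log x)/x$ extends continuously to $[0,1]$. Its Bernstein polynomials converge to it uniformly and agree with it at $x=1$. So some sum $g(\tau)=\sum_{k=1}^\nu g_ke^{-k\tau}$, with $g_k\in H_0$, has the two required properties.

Let $H=H_0^\nu$, and embed $H_0$ isometrically by $y\mapsto\nu^{-1/2}(y,\dots,y)$. Let $G$ multiply the $k$th factor by $k$, and put $Y=\sqrt\nu\,(g_1,\dots,g_\nu)$. Then $\pi e^{-\tau G}Y=g(\tau)$.
\end{proof}

\end{document}
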